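# Ridge regression with Gaussian predictors has an exact finite-sample risk formula that decides when aligned signals need no penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-variance predictors can regularize an underdetermined regression so strongly that every positive ridge penalty is harmful. For general covariance matrices, this effect has been analysed through asymptotic limits and approximate risk formulas. Here we treat it exactly for centered Gaussian predictors. For every sample size $n\ge2$, dimension $p$, covariance matrix and coefficient vector, we express the expected risk of ridge regression as an explicit double integral. The formula includes the minimum-norm estimator when $p\ge n+2$. The contributions of the principal components to the derivative of the risk change sign at most once along the spectrum. For *aligned* signals, whose squared coefficients do not increase from high-variance to low-variance components, we prove that the risk curve is unimodal. The best nonnegative penalty is then zero if and only if the noise variance is at most an explicit threshold, and it never decreases with $n$. In the spiked model of Kobak, Lomond and Sanchez with fixed $n$, zero is optimal for large $p$ exactly when the signal-to-noise ratio exceeds the covariance between predictors.

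## 1 Introduction

Regression problems with many more predictors than samples are usually handled by shrinkage. Given an $n\times p$ matrix $\mathbf X$ and responses $\mathbf y$, the ridge estimator is

$$\hat{\boldsymbol\beta}_\lambda=\mathbf X^\top(\mathbf X\mathbf X^\top+\lambda\mathbf I)^{-1}\mathbf y,$$

and its limit $\hat{\boldsymbol\beta}_0=\mathbf X^+\mathbf y$ is the minimum-norm least squares estimator. If $\mathbf X$ has full column rank and the responses are noisy, some $\lambda>0$ improves on $\lambda=0$ (Hoerl and Kennard, 1970).

Kobak, Lomond and Sanchez (2020) found that this can fail when $n\ll p$. If the response is predicted by the high-variance directions, the remaining directions may already supply too much shrinkage. They asked for conditions on $(\boldsymbol\Sigma,\boldsymbol\beta,\sigma^2,n,p)$ under which the optimal penalty is not positive, and proposed to examine the derivative of the expected risk at zero. The obstacle is that this derivative involves moments of the pseudo-inverse of a correlated real Wishart matrix.

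We compute the expected risk and its derivative. For centered Gaussian predictors and $n\ge2$, we prove the following:

(i) for every $\boldsymbol\Sigma$ and $\boldsymbol\beta$, the expected risk is an explicit double integral, for all $\lambda>0$ and also for $\lambda=0$ if $p\ge n+2$;

(ii) its derivative is a sum of pairwise comparisons between principal components plus a signal-versus-noise term, and a single threshold on the eigenvalues separates the directions harmed by a larger penalty from those helped by it (at $\lambda=0$ this requires $p\ge n+4$);

(iii) if $\boldsymbol\beta$ is aligned with the high-variance directions, the risk is unimodal in $\lambda$, an explicit inequality is necessary and sufficient for the best nonnegative penalty to be zero, and this penalty is nondecreasing in $n$;

(iv) in the spiked model $\boldsymbol\Sigma=\mathbf I+\rho\mathbf 1\mathbf 1^\top$ with $\boldsymbol\beta\propto\mathbf 1$, signal-to-noise ratio $\alpha$ and fixed $n$, that penalty is zero for all large $p$ if and only if $\alpha>\rho$.

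Exact finite-sample risks were known for ordinary least squares (Breiman and Freedman, 1983) and for the minimum-norm estimator with spherical predictors (Belkin et al., 2020). Dereziński et al. (2020) obtained exact expressions for general covariances by replacing the i.i.d. sample with a determinantal surrogate. Finding (i) concerns the i.i.d. sample itself.

The role of alignment in findings (ii) and (iii) was established in the limit $p/n\to\gamma$ by Wu and Xu (2020) and Richards et al. (2021), and extended by Patil et al. (2024). Non-asymptotic results hold up to constant factors (Tsigler and Bartlett, 2023) or up to approximation errors that are small under spectral conditions (Cheng and Montanari, 2024; Cheng, 2026). Findings (i)–(iii) have no error terms and no conditions on the spectrum. To our knowledge they are new.

## 2 Results

### 2.1 Setting and notation

We observe $n\ge2$ independent copies of $\mathbf x\sim\mathcal N(0,\boldsymbol\Sigma)$ and $y=\mathbf x^\top\boldsymbol\beta+\varepsilon$. The noise is independent of $\mathbf x$ and has mean zero and variance $\sigma^2$. The eigenvalues of $\boldsymbol\Sigma$ are $s_1\ge\dots\ge s_p>0$, and $\beta_1,\dots,\beta_p$ are the coordinates of $\boldsymbol\beta$ in a corresponding orthonormal eigenbasis. The risk

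$$R(\lambda)=\mathbb E\big(y-\mathbf x^\top\hat{\boldsymbol\beta}_\lambda\big)^2$$

is averaged over a test point and over the training set. As $\lambda\downarrow0$, the conditional bias converges boundedly and the conditional variance increases. Hence $R(\lambda)\to R(0)\in[0,\infty]$.

The spectrum and the penalty enter through the function

$$f(\xi)=e^{\lambda\xi}\prod_{k=1}^p(1+s_k\xi).$$

Since $e^{\lambda\xi}=\lim_q(1+\lambda\xi/q)^q$, the penalty behaves like many predictors of negligible individual variance and total variance $\lambda$, as in Theorem 1 of Kobak et al. (2020). We give these predictors the index $0$ and set

$$s_0=0,\qquad m_0=\lambda,\qquad m_k=s_k\quad(k\ge1).$$

Let $K_0=\{0,\dots,p\}$ and $K_j=K_0\setminus\{j\}$ for $j\ge1$. For a power series $F$, we write $F_i$ for the coefficient of $\xi^i$. We put $F^{(k)}=F/(1+s_k\xi)$ and $F^{(j,k)}=(F^{(j)})^{(k)}$. Finally, define

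$$\langle g\rangle=\int_0^\infty\!\!\int_0^\infty g\,\Omega\;dt_1dt_2,\qquad \Omega(t_1,t_2)=\frac{n-1}{8}\,\frac{|t_1-t_2|\,(t_1t_2)^{(n-3)/2}}{\sqrt{f(t_1)f(t_2)}},$$

and $D(s)=(1+st_1)(1+st_2)$. The weight $\Omega$ is symmetric and is not normalized.

### 2.2 Exact risk for an arbitrary covariance matrix

Fix $j\in\{0,\dots,p\}$. In this section and the next, we abbreviate $s=s_j$, $F=f^{(j)}$, $d_1=1/(1+st_1)$ and $d_2=1/(1+st_2)$. Let

$$\chi(t)=\sum_{k\in K_j}\frac{m_kt}{1+s_kt},\qquad H(t)=\sum_{k\in K_j}\frac{m_kF^{(k)}_{n-1}}{1+s_kt},\qquad J(t)=\sum_{k\in K_j}\frac{m_kF^{(k)}_{n}\,t}{1+s_kt}.$$

From $dF/d\xi=\sum_{k\in K_j}m_kF^{(k)}$ we get $nF_n=\sum_{k\in K_j}m_kF^{(k)}_{n-1}$. Together with $F_n^{(k)}=F_n-s_kF^{(k)}_{n-1}$, this gives

$$J=H+F_n(\chi-n).\tag{1}$$

We also need three integrations by parts.

**Lemma 1.** *For $\lambda>0$,*

$$\big\langle d_2\,(\chi(t_1)-n)\big\rangle=0,\tag{2}$$

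$$\big\langle (t_1+t_2)\,d_2\,(\chi(t_1)-n)\big\rangle=2\langle t_1d_2\rangle,\tag{3}$$

$$\big\langle d_1d_2\,(\chi(t_1)-n+3st_1d_1)\big\rangle=0.\tag{4}$$

*Proof.* Let $g$ be one of $1$, $t_1+t_2$ and $d_1$. As a function of $t_1$, the product $t_1gd_2\Omega$ is absolutely continuous and vanishes at $0$ and $\infty$, so its derivative integrates to zero. We have

$$2t_1\,\partial_{t_1}\log(t_1\Omega)=n-\chi(t_1)+\frac{t_1+t_2}{t_1-t_2}-st_1d_1$$

and

$$d_2\Big(\frac{t_1+t_2}{t_1-t_2}-st_1d_1\Big)=\frac{t_1d_1+t_2d_2}{t_1-t_2}.$$

Therefore

$$\big\langle gd_2(\chi(t_1)-n)\big\rangle=2\langle t_1d_2\,\partial_{t_1}g\rangle+\Big\langle g\,\frac{t_1d_1+t_2d_2}{t_1-t_2}\Big\rangle.$$

The last fraction is antisymmetric in $(t_1,t_2)$, so the last term vanishes for symmetric $g$. This proves (2) and (3).

For $g=d_1$, the first term on the right is $-2\langle st_1d_1^2d_2\rangle$. In the second term we may replace $g$ by $(d_1-d_2)/2=-s(t_1-t_2)d_1d_2/2$, which gives $-\langle st_1d_1^2d_2\rangle$. This proves (4). ∎

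**Theorem 1.** *Let $\lambda>0$, or let $\lambda=0$ and $p\ge n+2$. Then*

$$R(\lambda)=\sigma^2B_0(\lambda)+\sum_{j=1}^ps_j\beta_j^2\,B_j(\lambda),$$

*where*

$$B_j(\lambda)=\sum_{k\in K_j}m_k\,f^{(j,k)}_{n-1}\,\Big\langle\frac1{(1+s_kt_1)(1+s_jt_2)}\Big\rangle.\tag{5}$$

*Proof.* Assume first that $\lambda>0$.

*Step 1: removing the matrix inverse.* The risk depends only on the first two moments of the noise, so we may take the noise Gaussian. Include the test point as observation $n+1$. Let $\mathbf Z$ be an $(n+1)\times(p+1)$ standard Gaussian matrix. Its column $\mathbf Z_0$ holds the standardized noise, and its columns $\mathbf Z_1,\dots,\mathbf Z_p$ hold the standardized principal components. Put

$$\mathbf S=\operatorname{diag}(s_0,\dots,s_p),\qquad\mathbf G=\lambda\mathbf I+\mathbf Z\mathbf S\mathbf Z^\top.$$

The vector of all responses is $\tilde{\mathbf y}=\sigma\mathbf Z_0+\sum_{j\ge1}\sqrt{s_j}\,\beta_j\mathbf Z_j$. By block inversion, the test residual is $(\mathbf G^{-1}\tilde{\mathbf y})_{n+1}/(\mathbf G^{-1})_{n+1,n+1}$. Changing the sign of a column of $\mathbf Z$ preserves $\mathbf G$, so the cross terms in the squared residual have mean zero. The stated decomposition of $R$ follows, with

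$$B_j=\mathbb E\,\frac{(\mathbf u^\top\mathbf G^{-1}\mathbf Z_j)^2}{(\mathbf u^\top\mathbf G^{-1}\mathbf u)^2}$$

and $\mathbf u$ the last coordinate vector.

The law of $\mathbf Z$ is invariant under left rotations, so we may average over all unit vectors $\mathbf u$. Substitute $\mathbf u=\mathbf G\mathbf v/\|\mathbf G\mathbf v\|$, a map of the sphere with Jacobian $\det\mathbf G/\|\mathbf G\mathbf v\|^{n+1}$. This gives

$$B_j=\mathbb E\,\frac{(\mathbf v^\top\mathbf Z_j)^2\det\mathbf G}{(\mathbf v^\top\mathbf G\mathbf v)^2\,\|\mathbf G\mathbf v\|^{n-1}}.$$

By the same invariance, we may now fix $\mathbf v$ to be the first coordinate vector.

Let $\mathbf z=(z_0,\dots,z_p)^\top$ be the first row of $\mathbf Z$, and let $\mathbf Z'$ consist of the other $n$ rows. Set

$$a=\lambda+\mathbf z^\top\mathbf S\mathbf z,\qquad h=\|\mathbf S\mathbf z\|^2,\qquad\mathbf e=\mathbf S\mathbf z/\sqrt h,\qquad r=\|\mathbf Z'\mathbf e\|^2.$$

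Then $r\sim\chi^2_n$ is independent of $\mathbf z$, and

$$B_j=\mathbb E\Big[\frac{z_j^2}{a^2}\,(a^2+hr)^{(1-n)/2}\det\mathbf G\Big].\tag{6}$$

*Step 2: averaging the determinant.* For a fixed symmetric matrix $\mathbf A$, diagonalization and the Cauchy–Binet formula give

$$\mathbb E\det(\lambda\mathbf I+\mathbf Z'\mathbf A\mathbf Z'^\top)=n!\,\big(e^{\lambda\xi}\det(\mathbf I+\xi\mathbf A)\big)_n.\tag{7}$$

Define

$$\tilde a=\lambda f_n+\sum_ks_kz_k^2f_n^{(k)},\qquad\tilde h=\sum_ks_k^2z_k^2f_n^{(k)}.$$

Taking a Schur complement, $\det\mathbf G=a\det(\lambda\mathbf I+\mathbf Z'\mathbf A\mathbf Z'^\top)$ with $\mathbf A=\mathbf S-\mathbf S\mathbf z\mathbf z^\top\mathbf S/a$. For this matrix,

$$a\det(\mathbf I+\xi\mathbf A)=\det(\mathbf I+\xi\mathbf S)\Big(\lambda+\sum_k\frac{s_kz_k^2}{1+s_k\xi}\Big).$$

Thus (7) yields $\mathbb E[\det\mathbf G\mid\mathbf z]=n!\,\tilde a$.

Next let $\mathbf P=\mathbf I-\mathbf e\mathbf e^\top$. Given $\mathbf z$, the vector $\mathbf Z'\mathbf e$ and the matrix $\mathbf Z'\mathbf P$ are independent. The vector $\mathbf Z'\mathbf e$ enters the matrix $[\sqrt\lambda\,\mathbf I,\ \mathbf Z\mathbf S^{1/2}]$ through a rank-one term, so every maximal minor of that matrix is affine in it. By Cauchy–Binet, $\det\mathbf G$ has degree at most two in $\mathbf Z'\mathbf e$. Its average over $\mathbf Z'\mathbf P$ is rotation invariant, and is therefore an affine function of $r$.

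At $r=0$ we have $\det\mathbf G=a\det(\lambda\mathbf I+\mathbf Z'\mathbf P\mathbf S\mathbf P\mathbf Z'^\top)$, and

$$\det(\mathbf I+\xi\mathbf P\mathbf S\mathbf P)=\det(\mathbf I+\xi\mathbf S)\;\mathbf e^\top(\mathbf I+\xi\mathbf S)^{-1}\mathbf e.$$

By (7), the affine function equals $n!\,a\tilde h/h$ at zero. Since its mean is $n!\,\tilde a$,

$$\mathbb E[\det\mathbf G\mid\mathbf z,r]=n!\,\Big[\Big(1-\frac rn\Big)\frac{a\tilde h}h+\frac rn\,\tilde a\Big].\tag{8}$$

*Step 3: averaging over $r$.* Let $r'\sim\chi^2_{n+2}$ and $I_\gamma=\mathbb E(a^2+hr')^{-\gamma/2}$, with $a$ and $h$ fixed. We apply the chi-square identities

$$\mathbb E[r\phi(r)]=n\,\mathbb E\phi(r'),\qquad\mathbb E[(n-r)\phi(r)]=-2\,\mathbb E[r\phi'(r)]$$

to $\phi(r)=(a^2+hr)^{(1-n)/2}$. Equations (6) and (8) become

$$B_j=\mathbb E[z_j^2W],\qquad W=n!\,\Big[(n-1)\frac{\tilde h}a\,I_{n+1}+\frac{\tilde a}{a^2}\,I_{n-1}\Big].$$

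Take an independent $r''\sim\chi^2_{n+1}$. By the duplication formula for the gamma function, $\sqrt{r'r''}$ has the gamma distribution with shape $n+1$ and scale one. Hence

$$I_{n+1}=a^{-n-1}\,\mathbb E\,e^{-hr'r''/(2a^2)}=\frac1{n!}\int_0^\infty t^ne^{-at-ht^2/2}\,dt.$$

Integrating the relation $\partial_aI_{n-1}=-(n-1)aI_{n+1}$ from $a$ to $\infty$ gives

$$I_{n-1}=\frac{n-1}{n!}\int_0^\infty t^{n-2}(1+at)\,e^{-at-ht^2/2}\,dt.$$

Writing $1/a=\int_0^\infty e^{-au}du$ and $1/a^2=\int_0^\infty ue^{-au}du$, we obtain

$$W=(n-1)\int_0^\infty\!\!\int_0^\infty t^{n-2}\big[t^2\tilde h+(t+u)\tilde a\big]\,e^{-a(t+u)-ht^2/2}\,dt\,du.$$

*Step 4: averaging over $\mathbf z$.* Substitute $t=\sqrt{t_1t_2}$ and $t+u=(t_1+t_2)/2$. This map is two-to-one with Jacobian $|t_1-t_2|/(4t)$. The exponential becomes

$$e^{-\lambda(t_1+t_2)/2}\prod_ke^{-(D(s_k)-1)z_k^2/2}.$$

Under the expectation, it contributes the factor $(f(t_1)f(t_2))^{-1/2}$ and changes the variance of $z_k$ to $1/D(s_k)$. The mean of $z_j^2z_k^2$ is then $(1+2\delta_{jk})/(D(s_j)D(s_k))$. Moreover,

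$$\frac{s_k^2t_1t_2+s_k(t_1+t_2)/2}{D(s_k)}=\frac12\Big(\frac{s_kt_1}{1+s_kt_1}+\frac{s_kt_2}{1+s_kt_2}\Big).$$

Using the symmetry of $\Omega$, we arrive at

$$B_j=\Big\langle d_1d_2\Big[\sum_{k=0}^p\frac{m_kf_n^{(k)}t_1}{1+s_kt_1}+2F_n\,st_1d_1\Big]\Big\rangle.$$

For $k\in K_j$ we have $f_n^{(k)}=F_n^{(k)}+sF_{n-1}^{(k)}$. So the square bracket equals $J(t_1)+st_1H(t_1)+3F_n\,st_1d_1$. By (1), this is

$$H(t_1)/d_1+F_n\big(\chi(t_1)-n+3st_1d_1\big).$$

The second term contributes zero by (4). What remains is $B_j=\langle d_2H(t_1)\rangle$, which is (5).

Finally, let $\lambda\downarrow0$. The coefficients in (5) are polynomials in $\lambda$, and the integrals converge monotonically. At $\lambda=0$, the weight $\Omega$ decays like $t_i^{(n-1-p)/2}$ in each variable, so it is integrable when $p\ge n+2$. ∎

For $\boldsymbol\Sigma=\mathbf I$ and $\lambda=0$, formula (5) reduces to the known values $B_0=(p-1)/(p-n-1)$ and $B_j=1-n/p$ (Belkin et al., 2020).

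### 2.3 Derivative of the risk

Define $\pi_0=0$ and

$$\pi_j=\frac{s_jf_{n-1}^{(j)}}{f_n}=1-\frac{f_n^{(j)}}{f_n},\qquad T(s,s')=\Big\langle\frac{(t_1-t_2)^2}{D(s)D(s')}\Big\rangle.$$

At $\lambda=0$, the number $\pi_j$ is the probability that $j$ belongs to a random set of $n$ principal components, drawn with probability proportional to the product of their variances. This is the rejective sampling scheme of Hájek (1964).

**Theorem 2.** *Let $\lambda>0$, or let $\lambda=0$ and $p\ge n+4$, with derivatives at zero taken from the right. Then, for $j=0,\dots,p$,*

$$B_j'(\lambda)=\frac{f_n}4\sum_{\substack{0\le k\le p\\k\ne j}}m_k(\pi_j-\pi_k)\,T(s_j,s_k).\tag{9}$$

*Consequently,*

$$R'(\lambda)=\sum_{1\le j<k\le p}w_{jk}\,(\beta_j^2-\beta_k^2)+\sum_{j=1}^pw_j\,(\lambda\beta_j^2-\sigma^2),\tag{10}$$

*where*

$$w_{jk}=\tfrac14f_n\,s_js_k(\pi_j-\pi_k)\,T(s_j,s_k),\qquad w_j=\tfrac14f_n\,s_j\pi_j\,T(s_j,0).$$

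*Every $w_j$ is positive. The weight $w_{jk}$ is positive if $s_j>s_k$ and zero if $s_j=s_k$.*

*Proof.* Let $\lambda>0$. By (1) and (2), $B_j=\langle d_2J(t_1)\rangle$. Since $\partial_\lambda F_n^{(k)}=F_{n-1}^{(k)}$ and $\partial_\lambda m_0=1$, we have $\partial_\lambda J(t)=t(H(t)+F_n)$. Also $\partial_\lambda\log\Omega=-(t_1+t_2)/2$. Differentiating under the integral and using (1),

$$B_j'=\tfrac12\big\langle(t_1-t_2)\,d_2H(t_1)\big\rangle+F_n\big\langle t_1d_2-\tfrac12(t_1+t_2)\,d_2(\chi(t_1)-n)\big\rangle.$$

The second term vanishes by (3). Symmetrizing the first in $(t_1,t_2)$ gives

$$B_j'=\frac14\sum_{k\in K_j}m_k\,(s_j-s_k)f_{n-1}^{(j,k)}\,T(s_j,s_k).$$

Now

$$(s_j-s_k)f_{n-1}^{(j,k)}=f_n^{(k)}-f_n^{(j)}=f_n(\pi_j-\pi_k),\tag{11}$$

which proves (9) and the statements about signs. Equation (10) follows by pairing the terms $(j,k)$ and $(k,j)$.

At $\lambda=0$ and $s>0$, the integrand defining $T(s,0)$ decays like $t_i^{(n+1-p)/2}$, so it is integrable when $p\ge n+4$. The right side of (9) is then continuous at zero, and the formulas extend to the right derivative there. ∎

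The second sum in (10) is the familiar balance between signal and noise. For spherical predictors it is the only one, and it gives the optimal penalty $p\sigma^2/\|\boldsymbol\beta\|^2$ (Nakkiran et al., 2021). The first sum accounts for implicit over-regularization. Each pair of principal components in which the larger variance carries the larger coefficient makes a positive contribution to the derivative.

### 2.4 High-variance and low-variance directions are separated by one threshold

We first record how the numbers $\pi_j$ compare.

**Lemma 2.** *Under the assumptions of Theorem 2, let $1\le j<k\le p$. Then $\pi_k/\pi_j\le1$, and this ratio is nonincreasing in $\lambda$ and nondecreasing in $n$. Moreover,*

$$\frac{\pi_j}{s_j(1-\pi_j)}\ge\frac{\pi_k}{s_k(1-\pi_k)}.\tag{12}$$

*Proof.* Let $E=f^{(j,k)}$, with $E_{-1}=0$. Its coefficients form a log-concave sequence, because they are a convolution of log-concave sequences. Put $c=E_{n-2}/E_{n-1}$. Log-concavity shows that $c$ is nondecreasing in $n$ and that

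$$\partial_\lambda c=\frac{E_{n-3}E_{n-1}-E_{n-2}^2}{E_{n-1}^2}\le0.$$

The first claims follow because

$$\frac{\pi_k}{\pi_j}=\frac{s_k(1+s_jc)}{s_j(1+s_kc)}$$

is at most one and is nondecreasing in $c$.

The two sides of (12) are the values of $(E_{n-1}+sE_{n-2})/(E_n+sE_{n-1})$ at $s=s_k$ and at $s=s_j$, respectively. By log-concavity, this function of $s$ is nonincreasing. ∎

**Theorem 3.** *Under the assumptions of Theorem 2, let $i,j\ge1$. If $s_i>s_j$ and $B_j'(\lambda)\ge0$, then $B_i'(\lambda)>0$.*

*Hence there is a threshold $s_*$ such that $B_j'(\lambda)>0$ when $s_j>s_*$ and $B_j'(\lambda)<0$ when $s_j<s_*$. If $\lambda=0$ and $s_1>s_p$, both signs occur.*

*Proof.* Put $Q_k=T(s_i,s_k)/T(s_j,s_k)$. We first show that

$$Q_l/Q_k\le s_i/s_j\qquad\text{for all }k,l\in\{0,\dots,p\}.\tag{13}$$

For $s\in[s_j,s_i]$, let $\mathbb E_k$ refer to the density on $t_1>t_2>0$ proportional to $(t_1-t_2)^3\omega_k(t_1)\omega_k(t_2)$, where

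$$\omega_k(t)=\frac{t^{(n-3)/2}f(t)^{-1/2}}{(1+st)(1+s_kt)}.$$

With $\eta(t)=st/(1+st)\in(0,1)$, we have

$$s\,\partial_s\log\frac{T(s,s_l)}{T(s,s_k)}=(\mathbb E_k-\mathbb E_l)\big[\eta(t_1)+\eta(t_2)\big]\le1+\mathbb E_k\eta(t_2)-\mathbb E_l\eta(t_1).$$

Under $\mathbb E_k$, the density of $t_2$ is proportional to $\omega_k(t)$ times the decreasing function $\int_t^\infty(u-t)^3\omega_k(u)\,du$. Under $\mathbb E_l$, the density of $t_1$ is proportional to $\omega_k(t)$ times

$$\frac{t(1+s_kt)}{1+s_lt}\int_0^t\frac{(t-u)^3}t\,\omega_l(u)\,du,$$

a product of increasing functions. The second law therefore dominates the first in likelihood ratio, and $\mathbb E_k\eta(t_2)\le\mathbb E_l\eta(t_1)$. So the logarithmic derivative above is at most one. Integrating it from $s_j$ to $s_i$ gives (13).

Let $Q=\min_kQ_k$ and $C=Q\pi_i/\pi_j>0$. We claim that for every $k$,

$$(\pi_i-\pi_k)\,Q_k\ge C\,(\pi_j-\pi_k).\tag{14}$$

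By (11), the numbers $\pi_k$ are ordered in the same way as the eigenvalues. There are three cases.

- If $s_k<s_j$, then $\pi_i-\pi_k\ge(\pi_i/\pi_j)(\pi_j-\pi_k)\ge0$ and $Q_k\ge Q$.
- If $s_j\le s_k\le s_i$, the left side of (14) is nonnegative and the right side is nonpositive. The inequality is strict for $k=j$.
- If $s_k>s_i$, then $\pi_k\le1$, (13) and (12) give

$$\frac{\pi_k-\pi_i}{\pi_k-\pi_j}\,Q_k\le\frac{1-\pi_i}{1-\pi_j}\,\frac{s_i}{s_j}\,Q\le C.$$

Multiply (14) by $m_kT(s_j,s_k)$ and sum over $k$. By (9), $B_i'>CB_j'$, which proves the first assertion. Equal eigenvalues have equal derivatives, so the threshold exists. At $\lambda=0$ we have $m_0=0$, and (9) shows that $B_1'>0>B_p'$ whenever $s_1>s_p$. ∎

### 2.5 Optimal penalty for aligned signals

A derivative at zero does not by itself locate the global minimum. We now show that it does for signals that favour the high-variance directions. Call $\boldsymbol\beta\neq0$ *aligned* if

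$$\beta_1^2\ge\beta_2^2\ge\dots\ge\beta_p^2$$

for some choice of the eigenbasis. Examples include a signal along the first principal component, equal coefficients on the leading components with zeros elsewhere, and $\beta_j^2\propto s_j^\nu$ with $\nu\ge0$.

For $\lambda>0$, define the *critical noise level*

$$\sigma_c^2(\lambda)=\frac{\sum_{j<k}w_{jk}(\beta_j^2-\beta_k^2)+\lambda\sum_jw_j\beta_j^2}{\sum_jw_j}.\tag{15}$$

By (10), $R'(\lambda)$ has the sign of $\sigma_c^2(\lambda)-\sigma^2$.

**Theorem 4.** *Let $\boldsymbol\beta$ be aligned, with $n\ge2$, $p$ and $\boldsymbol\Sigma$ arbitrary.*

*(a) The function $\sigma_c^2$ is continuous and strictly increasing on $(0,\infty)$, and tends to infinity. For each $\lambda$, it is nonincreasing in $n$.*

*(b) Write $\sigma_c^2(0)$ for its limit at zero. The risk has a unique minimizer $\lambda_{\rm opt}$ on $[0,\infty)$, and is strictly decreasing before it and strictly increasing after it. We have*

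$$\lambda_{\rm opt}=0\iff\sigma^2\le\sigma_c^2(0),$$

*and otherwise $\sigma_c^2(\lambda_{\rm opt})=\sigma^2$. The value $\lambda_{\rm opt}$ is nondecreasing in $n$.*

*(c) If $p\le n+3$, then $\sigma_c^2(0)=0$. If $p\ge n+4$, then $\sigma_c^2(0)$ is given by (15) at $\lambda=0$, and it is positive exactly when $s_1>s_p$ and $\beta_1^2>\beta_p^2$.*

*(d) Suppose that $\sigma^2<\sigma_c^2(0)$, and let $\ell$ be the smallest eigenvalue of $\mathbf X\mathbf X^\top$. For all small $\delta>0$, the negative penalty $-\min(\delta,\ell/2)$ has smaller expected risk than every fixed $\lambda\ge0$.*

The cap in (d) keeps the penalty away from the poles of the ridge estimator.

*Proof.* We use the FKG inequality in the form given by Karlin and Rinott (1980). Suppose that a probability density $\mu$ on a product of totally ordered spaces is log-supermodular, meaning that $\mu(v\vee v')\mu(v\wedge v')\ge\mu(v)\mu(v')$. Then any two square-integrable, coordinatewise nondecreasing functions have nonnegative covariance.

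(a) On $\{1,\dots,p\}\times(0,\infty)^2$, consider the probability density

$$\mu_{\lambda,n}(j,t_1,t_2)\propto\frac{\pi_js_j}{D(s_j)}\,(t_1-t_2)_+^3\,\frac{(t_1t_2)^{(n-3)/2}}{\sqrt{f(t_1)f(t_2)}}.$$

Equation (15) says that $\sigma_c^2(\lambda)$ is the expectation under $\mu_{\lambda,n}$ of

$$g_{\lambda,n}(j,t_1,t_2)=\lambda\beta_j^2+\sum_{k>j}(\beta_j^2-\beta_k^2)\Big(1-\frac{\pi_k}{\pi_j}\Big)\frac{s_k}{D(s_k)}.\tag{16}$$

By alignment and Lemma 2, all factors in (16) are nonnegative. The function $g_{\lambda,n}$ is bounded, and it is nonincreasing in each of $j$, $t_1$, $t_2$ and $n$. For $\lambda'>\lambda$ we also have $g_{\lambda',n}\ge g_{\lambda,n}+(\lambda'-\lambda)\beta_j^2$.

The density is log-supermodular, as we check factor by factor. The factor $(t_1-t_2)_+^3$ is a log-concave function of $t_1-t_2$. Each factor $1/(1+s_jt_i)$ is log-supermodular in $(j,t_i)$, because $\partial_s\partial_t\log(1+st)>0$ and $s_j$ is nonincreasing in $j$. Every other factor depends on one coordinate only.

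For $\lambda'>\lambda$,

$$\frac{\mu_{\lambda',n}}{\mu_{\lambda,n}}\propto\frac{\pi_j(\lambda')}{\pi_j(\lambda)}\,e^{-(\lambda'-\lambda)(t_1+t_2)/2}.$$

By Lemma 2, this ratio is coordinatewise nonincreasing. The FKG inequality therefore shows that passing from $\mu_{\lambda,n}$ to $\mu_{\lambda',n}$ cannot decrease the mean of a bounded nonincreasing function. Applying this to $g_{\lambda',n}$ gives

$$\sigma_c^2(\lambda')\ge\mathbb E_{\mu_{\lambda,n}}\,g_{\lambda',n}\ge\sigma_c^2(\lambda)+(\lambda'-\lambda)\,\mathbb E_{\mu_{\lambda,n}}\beta_j^2.$$

The last expectation is positive, which proves strict monotonicity and divergence. Continuity follows from (15).

Similarly,

$$\frac{\mu_{\lambda,n+1}}{\mu_{\lambda,n}}\propto\frac{\pi_j(n+1)}{\pi_j(n)}\sqrt{t_1t_2}$$

is coordinatewise nondecreasing and square-integrable. Since $g_{\lambda,n+1}\le g_{\lambda,n}$, the FKG inequality gives monotonicity in $n$.

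(b) This follows from (a), the sign of $R'$, and the convergence $R(\lambda)\to R(0)$.

(c) For $p\ge n+4$, use Theorem 2. All terms in the numerator of (15) are nonnegative at $\lambda=0$. The term with $(j,k)=(1,p)$ is positive under the stated condition, and all terms vanish if the condition fails.

Let $p\le n+3$ and condition on $j$. As $\lambda\downarrow0$, the unnormalized density of $(t_1,t_2)$ increases to a function that is integrable on bounded sets. This function has infinite total mass, because its tail is of order $t_1^{(n+1-p)/2}$. Hence $t_1\to\infty$ in probability. Since

$$0\le g_{\lambda,n}\le\beta_1^2\big(\lambda+\min(\operatorname{Tr}\boldsymbol\Sigma,\ p/t_1)\big),$$

we get $\sigma_c^2(0)=0$.

(d) By (c) we have $p\ge n+4$, and by (10) we have $R'(0)>0$. Let $R_{\mathbf X}(\lambda)$ be the risk conditional on $\mathbf X$. For $|\lambda|\le\ell/2$, the singular value decomposition of $\mathbf X$ gives $|R_{\mathbf X}'(\lambda)|\le C(\ell^{-1}+\ell^{-2})$, with $C$ independent of $\mathbf X$.

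This bound is integrable. Indeed, $\mathbf X\mathbf X^\top$ dominates $s_p$ times a standard $n\times n$ Wishart matrix with $p$ degrees of freedom, whose inverse has finite second moments for $p\ge n+4$. Dominated convergence yields

$$\mathbb E\,R_{\mathbf X}\big(-\min(\delta,\ell/2)\big)=R(0)-\delta R'(0)+o(\delta).$$

For small $\delta$ this is less than $R(0)=\min_{\lambda\ge0}R(\lambda)$. ∎

Representation (16) also gives a bound without integrals:

$$\sigma_c^2(\lambda)\le\lambda\beta_1^2+\sum_{k=1}^ps_k(\beta_1^2-\beta_k^2).\tag{17}$$

For a signal along the first principal component, it implies $\lambda_{\rm opt}\ge\sigma^2/\beta_1^2-\sum_{k>1}s_k$. Without the other components, the optimal penalty would be $\sigma^2/\beta_1^2$. They can therefore lower it by at most their total variance.

### 2.6 Sharp threshold in the spiked covariance model

Kobak et al. (2020) studied $\boldsymbol\Sigma=\mathbf I+\rho\mathbf 1\mathbf 1^\top$ with $\boldsymbol\beta\propto\mathbf 1$ and $\boldsymbol\beta^\top\boldsymbol\Sigma\boldsymbol\beta=\alpha\sigma^2$. Their argument for $p\to\infty$ relied on $\alpha/\rho$ being large. The exact boundary is $\alpha/\rho=1$.

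**Corollary 1.** *Fix $\alpha,\rho,\sigma>0$ in this model.*

*(a) If $\alpha\le\rho$, then $\lambda_{\rm opt}>0$ for all $n\ge2$ and all $p$.*

*(b) If $\alpha>\rho$, then for each $n\ge2$ and all sufficiently large $p$ we have $\lambda_{\rm opt}=0$, and the negative penalty of Theorem 4(d) is strictly better.*

*(c) For each $p$, if $\lambda_{\rm opt}=0$ at sample size $n$, then $\lambda_{\rm opt}=0$ at all sample sizes between $2$ and $n$.*

*Proof.* Here $s_1=1+\rho p$, the other eigenvalues equal one, and the only nonzero coefficient satisfies $\beta_1^2=\alpha\sigma^2/s_1$. The signal is aligned, so (c) follows from Theorem 4(b). By (17),

$$\sigma_c^2(0)\le(p-1)\beta_1^2<\alpha\sigma^2/\rho,$$

which proves (a).

For $p\ge n+4$ and $\lambda=0$, we have $\pi_1=ns_1/(ns_1+p-n)$ and $(p-1)\pi_2=n-\pi_1$. Thus

$$\sigma_c^2(0)=(p-1)\beta_1^2\,\frac{(\pi_1-\pi_2)\,T(s_1,1)}{\pi_1T(s_1,0)+(n-\pi_1)\,T(1,0)/s_1}.$$

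Let $p\to\infty$. Then $\pi_1\to n\rho/(1+n\rho)$, $\pi_2\to0$ and $s_1\to\infty$. Substitute $t_i=v_i/p$ in the integrals. For $p\ge p_0\ge2$,

$$(1+v/p)^{-(p-1)/2}\le(1+v/p_0)^{-p_0/4},$$

so dominated convergence applies once $p_0$ is large enough. After multiplication by $p^{n+2}$, the three values of $T$ have finite positive limits, and those of $T(s_1,1)$ and $T(s_1,0)$ coincide. Hence $\sigma_c^2(0)\to\alpha\sigma^2/\rho$, and (b) follows from Theorem 4. ∎

## 3 Discussion

#### Summary and related work

For Gaussian predictors, we have computed the expected ridge risk and its derivative at finite $n$ and $p$. For aligned signals, this answers the question of Kobak et al. (2020) with a necessary and sufficient condition. Corollary 1(c) proves the monotonicity in sample size seen in their Figure 3b.

The closest earlier results on the sign of the optimal penalty are those of Wu and Xu (2020), Richards et al. (2021) and Patil et al. (2024). Equation (10) is an exact finite-sample counterpart of their asymptotic alignment conditions. Stark et al. (2026) address the related asymptotic question of when the minimum-norm estimator is optimal among continuous spectral filters.

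Double integrals with weights of the same type as $\Omega$ appear in the work of Recher et al. (2010), who computed the eigenvalue density of real correlated Wishart matrices by supersymmetry. The prediction risk also depends on the sample eigenvectors. Our derivation handles this dependence directly and gives positive integrands, which the correlation inequalities require.

#### The implicit penalty as a random variable

Asymptotic theory describes implicit regularization by an effective penalty $\kappa$ that solves

$$\frac\lambda\kappa+\sum_{k=1}^p\frac{s_k}{s_k+\kappa}=n.$$

For $\lambda>0$, normalize $\Omega$ to a probability density and put $\kappa_i=1/t_i$. Identity (2) with $j=0$ says that each $\kappa_i$ satisfies this equation exactly in expectation. The factors in (5) are the population ridge residuals $\kappa_i/(s+\kappa_i)$. In a finite sample, the effective penalty is thus replaced by a pair of random penalties with an explicit joint law.

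#### Other quantities given by the same formula

A positive definite quadratic penalty reduces to the ridge penalty by a linear change of predictors, so Theorem 1 covers generalized ridge regression. At $\lambda=0$, the sum $\sum_{j\ge1}s_jB_j$ equals $\mathbb E\|(\mathbf I-\mathbf X^+\mathbf X)\boldsymbol\Sigma^{1/2}\|_F^2$. This is the mean squared error of the Gaussian randomized range finder, which Halko et al. (2011) bounded. Formula (5) gives its exact value for every spectrum with $p\ge n+2$.

#### Limitations

The proofs use Gaussianity in an essential way, and they concern the risk averaged over training sets. Theorems 1–3 hold for every signal, but we prove unimodality only under alignment. For other signals, the derivative at zero gives local information, and the global minimum has to be found from (5). Theorem 4(d) shows that a capped negative penalty helps, but does not determine its best size.
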